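# Particle Filtering Beyond the Monte Carlo Rate With Mixture Proposals

Claude

*Autonomous unpublished manuscript*

The components of a mixture proposal can serve as control variates. With a fixed number of components, this generally improves importance sampling by a constant factor. We show that it can improve the rate of convergence in a hidden Markov model whose transition density can be simulated and evaluated. Our particle filter takes as components the transition densities from a pilot sample of states. Its weights are nonnegative and its likelihood estimator is exactly unbiased. If the likelihoods are positive and bounded and the transition densities form an $L_2$-complete family, its mean square error with $N$ particles is $o(1/N)$ at every fixed time. No coordinates, metric, or continuity are required.

For transition densities and likelihoods bounded above and away from zero, we also prove a finite-sample bound that is uniform in time. In this class completeness is necessary: without it, there are likelihoods for which no sequential procedure that treats the baseline measure as unknown beats the Monte Carlo rate in the minimax sense. On the $d$-dimensional torus with Gaussian noise, a surjective $C^r$ drift, and $C^r$ likelihoods and test functions, the filter attains the mean square error $N^{-1-2r/d}$ up to logarithms. This exponent is optimal for estimating the likelihood. Each step uses $N$ likelihood evaluations and $O(N^2)$ transition density evaluations.

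KEY WORDS: Completeness; Control variates; Normalizing constant; Pilot samples; Sequential Monte Carlo.

## 1. INTRODUCTION

A particle filter applies importance sampling (IS) repeatedly to a hidden Markov chain $X_1,X_2,\ldots$. With $g_t$ denoting the likelihood of the $t$th observation, it approximates two quantities:

1. The likelihood $Z_T=E\prod_{t=1}^Tg_t(X_t)$, which is a normalizing constant.
2. The filtering expectation $\pi_T(h)=Z_T^{-1}E[h(X_T)\prod_{t=1}^Tg_t(X_t)]$, which is a ratio.

With $N$ particles, the usual estimators have mean square error (MSE) of order $1/N$. Particle Markov chain Monte Carlo needs a nonnegative unbiased estimator of $Z_T$ (Andrieu, Doucet, and Holenstein 2010). Keeping its relative variance bounded normally takes $N$ proportional to $T$ (Bérard, Del Moral, and Doucet 2014).

One way to reduce the error is to use the fact that every proposal density integrates to one. Owen and Zhou (2000) did so by regression. Tan (2004) did so by maximum likelihood in the model of Kong et al. (2003), where the baseline measure is the unknown parameter. Li, Tan, and Chen (2013) extended both estimators to ratios and showed that a pilot sample finds the best mixture proportions; see also He and Owen (2014). Li, Chen, and Tan (2016) brought the approach to particle filtering. These works keep the number of components fixed, and the rate remains $1/N$ in general.

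The faster particle filters known to us use additional structure. Sequential quasi-Monte Carlo (Gerber and Chopin 2015) has MSE $o(1/N)$ on the unit cube under continuity conditions. It requires a Hilbert curve and a representation of each transition through uniform variables. Li et al. (2022) obtained the rate $N^{-1-4/\{d(d+4)\}}$ for a version of it. Sequential kernel herding (Lacoste-Julien, Lindsten, and Bach 2015) requires a reproducing kernel whose integrals are available.

For a single integral, a growing family of control variates is known to improve the rate (Oates, Girolami, and Chopin 2017; Portier and Segers 2019), and Bach (2017) analyzed the related kernel quadrature rules. Their weights may be negative, and the user must supply suitable functions with known integrals. Kong et al. (2003) observed a fast rate for a normalizing constant estimated from the transition densities of a Gibbs sampler.

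This article asks when the densities of the model are by themselves enough to beat the Monte Carlo rate. The answer is a classical property: completeness of the family of transition densities. We prove that it is sufficient on a general measurable space when the likelihoods are positive and bounded (Theorem 1). For strongly mixing models, we give finite-sample bounds for all horizons (Theorem 2) and prove that completeness is necessary among all procedures that do not know the baseline measure (Theorem 3). With suitable tuning, the same filter exploits smoothness when it is present. In two classes of smooth models it converges at explicit rates, including rates faster than every power of $N$ (Theorem 4).

Section 2 recalls the techniques we use. Section 3 gives the filter and its properties, Section 4 the converse, and Section 5 the examples. All proofs are in the Appendix.

## 2. REVIEW OF MIXTURE TECHNIQUES

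### 2.1 Filtering With a Mixture Proposal

Let $\mathcal X$ be a measurable space with a countably generated $\sigma$-field and a $\sigma$-finite baseline measure $\nu$. The chain starts at $x_0$ and has a jointly measurable transition density $m(x,y)$ with respect to $\nu$. A general initial density is covered by adjoining a dummy state $x_0$. For a function $\psi$ and a signed measure $\beta$, write

$$m_x=m(x,\cdot),\qquad M\psi(x)=\int\psi\,m_x\,d\nu,\qquad m_\beta=\int m_x\,\beta(dx).$$

We identify densities with measures, so that $q(f)=\int fq\,d\nu$. Starting from $\pi_0=\delta_{x_0}$ and $Z_0=1$,

$$\eta_t=m_{\pi_{t-1}},\qquad \pi_t(h)=\eta_t(g_th)/\eta_t(g_t),\qquad Z_t=Z_{t-1}\eta_t(g_t).$$

Replacing $\pi_{t-1}$ by weighted particles turns $\eta_t$ into a finite mixture. Filters that evaluate this mixture were proposed by Klaas, de Freitas, and Doucet (2005) and Lin et al. (2005). In their full form they use $O(N^2)$ density evaluations per step and converge at the usual rate (Crucinio and Johansen 2023).

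### 2.2 Components as Control Variates

Let $q,q_1,\ldots,q_p$ be probability densities, with each $q_j$ bounded by a multiple of $q$. Put

$$\boldsymbol\phi=\frac{(q_1,\ldots,q_p)^{\top}}{\sqrt p\,q},\qquad \bar{\boldsymbol\phi}=q(\boldsymbol\phi)=\frac{(1,\ldots,1)^{\top}}{\sqrt p},\qquad S=q(\boldsymbol\phi\boldsymbol\phi^{\top}).$$

The regression method estimates $q(F)$ by the sample mean of $F-\hat{\boldsymbol c}^{\top}(\boldsymbol\phi-\bar{\boldsymbol\phi})$, where $\hat{\boldsymbol c}$ is fitted by least squares. Its asymptotic variance vanishes when $Fq$ is a linear combination of the $q_j$. Fitting on one half of the sample and averaging over the other removes the bias (Avramidis and Wilson 1993). The implied weights can still be negative, in which case they cannot define the next mixture proposal.

## 3. TWO-STAGE FILTER

### 3.1 The Algorithm

We first define the weights. Let $N$ be even, let $\lambda>0$, and let $Y_1,\ldots,Y_N$ be independent draws from $q$. Split the indices into two halves. For $i$ in the half $I$, put

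$$\ell_i(y)=\frac2N\boldsymbol\phi(Y_i)^{\top}(\widehat S_I+\lambda)^{-1}\{\boldsymbol\phi(y)-\bar{\boldsymbol\phi}\},\qquad \widehat S_I=\frac2N\sum_{l\in I}\boldsymbol\phi(Y_l)\boldsymbol\phi(Y_l)^{\top}.$$

**Weight rule.** If the essential supremum of $|\ell_i|$ under $q$ exceeds $1/4$, set $w_i=1$. Otherwise add up the terms $\ell_i(Y_j)$, $j\notin I$, in order. Stop when the absolute value of the sum first reaches or exceeds $1/4$, or when the terms run out. Set $w_i$ equal to one minus the sum.

Let $\rho$ be the distribution that returns $x_0$ or a draw from $m_{x_0}$, each with probability $1/2$. Start with $\widehat\pi_0=\delta_{x_0}$ and $\widehat Z_0=1$. At time $t$, put $\widehat\eta_t=m_{\widehat\pi_{t-1}}$ and proceed as follows.

1. First stage: Draw pilot states $U_1,\ldots,U_p$ independently from $\rho$. Set $q_j=m_{U_j}$ and
$$q=\frac12\widehat\eta_t+\frac1{2p}\sum_{j=1}^pq_j.$$
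2. Second stage: Draw $Y_1,\ldots,Y_N$ from $q$, apply the weight rule, and set
$$\mu_t=\frac1N\sum_{i=1}^Nw_i\frac{\widehat\eta_t(Y_i)}{q(Y_i)}\delta_{Y_i},\qquad \widehat Z_t=\widehat Z_{t-1}\mu_t(g_t),\qquad \widehat\pi_t(h)=\frac{\mu_t(g_th)}{\mu_t(g_t)}.$$
If $\mu_t(g_t)=0$, set $\widehat\pi_t=\delta_{x_0}$.

Three comments explain the design.

(i) *Stopping.* Without stopping, the weights give cross-fitted ridge regression for all integrands at once. The partial sums form a martingale, so stopping keeps $w_i$ in $[1/2,3/2]$ and adds no bias.

(ii) *The supremum.* We have $|\ell_i|\le4\sup|\boldsymbol\phi|^2/(N\lambda)$, and the form of $q$ gives $|\boldsymbol\phi|^2\le4p$. Hence the supremum need not be computed when $N\lambda\ge64p$. The filter then uses only simulation and the values of $m$ and $g_t$ at the sampled states.

(iii) *Cost.* For $p\le N$, a step takes at most $2N$ draws, $N$ likelihood evaluations, $O(N^2)$ evaluations of $m$, and $O(N^3)$ arithmetic operations, apart from the supremum.

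### 3.2 Theoretical Properties

The first result describes the weight rule on its own.

**Proposition 1.** Let $D\ge1+\operatorname{ess\,sup}\boldsymbol\phi^{\top}(S+\lambda)^{-1}\boldsymbol\phi$. The weights lie in $[1/2,3/2]$. For every bounded $F$, the estimator $N^{-1}\sum_iw_iF(Y_i)$ is unbiased for $q(F)$, and its variance is at most

$$\frac{(1+4\sqrt{D/N})^2}{N}\min_{\boldsymbol c}\Big[q\{(F-\boldsymbol c^{\top}\boldsymbol\phi)^2\}+\lambda|\boldsymbol c|^2\Big]+13(p+N)\|F\|_\infty^2\,e^{-N/(280D)}.\tag{1}$$

#### 3.2.1 First-Order Properties

We use the following conditions.

(C1) Each $g_t$ is positive and bounded.

(C2) As $N\to\infty$, we have $p\to\infty$, $\lambda\to0$, and $p\log N/(N\lambda)\to0$.

(C3) The transition family is complete: if $m_\rho(z^2)<\infty$ and $Mz=0$ $\rho$-almost everywhere, then $z=0$ $\nu$-almost everywhere.

The choice $p=\lceil N^{1/3}\rceil$, $\lambda=N^{-1/3}$ satisfies (C2) and does not depend on the model. For a test function $h$, define

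$$H_T=g_Th,\qquad H_t=g_t\,MH_{t+1}\quad(t<T).\tag{2}$$

**Theorem 1.** Assume (C1), fix $T$, and let $h$ be bounded and measurable.

(a) For all $N$, $p$, and $\lambda$, we have $\widehat Z_T\ge0$ and $E[\widehat Z_T\widehat\pi_T(h)]=Z_T\pi_T(h)$.

(b) Under (C2), with $q_t^*=(\eta_t+m_\rho)/2$ and $b$ ranging over bounded functions,

$$\limsup_{N\to\infty}N\operatorname{var}[\widehat Z_T\widehat\pi_T(h)]\le\sum_{t=1}^TZ_{t-1}^2\inf_b\int\frac{(H_t\eta_t-m_{b\rho})^2}{q_t^*}\,d\nu.\tag{3}$$

(c) Under (C2) and (C3),

$$E(\widehat Z_T-Z_T)^2=o(1/N),\qquad E\{\widehat\pi_T(h)-\pi_T(h)\}^2=o(1/N).$$

*Remark 1.* Each term of (3) has the form of the criterion minimized by Li, Tan, and Chen (2013), with a family of components indexed by the state. Under (C3) these components span a dense subspace, and the criterion vanishes.

#### 3.2.2 Finite-Sample Properties

For long horizons we impose the usual strong mixing condition.

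(C4) For some $\kappa\ge2$, the functions $m$ and $g_t$, $t\ge1$, take values in $[1/\kappa,\kappa]$.

Under (C4), $\nu(\mathcal X)\le\kappa$ and $\nu\le2\kappa\rho$. Write $\|\cdot\|_\nu$ and $\|\cdot\|_\rho$ for the $L_2$ norms and $\|\beta\|$ for total variation. The quality of approximation by the components is measured by

$$K_\lambda(F)=\inf_b\{\|F-m_{b\rho}\|_\nu^2+\lambda\|b\|_\rho^2\},\qquad e(\lambda)=\sup_{t,f}\int K_\lambda(g_tfm_x)\,\rho(dx).$$

Here $f$ ranges over the test function $h$ and all functions $M\psi$ with $|\psi|\le1$.

The effective number of components, $D(\lambda)$, is the smallest $D\ge1$ such that

$$\sup|m_\beta|^2\le D(\|m_\beta\|_\nu^2+\lambda\|\beta\|^2),\qquad \sup|m^\beta|^2\le D(\|m^\beta\|_\rho^2+\lambda\|\beta\|^2)\tag{4}$$

for all finite signed measures $\beta$, where $m^\beta=\int m(\cdot,y)\beta(dy)$. We always have $D(\lambda)\le\max(1,\kappa^2/\lambda)$.

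**Theorem 2.** Assume (C4), let $|h|\le1$, and take $p=N$. There are constants $c,C>0$, depending only on $\kappa$, such that for all $N$, $\lambda$, and $T$,

$$E\{\widehat\pi_T(h)-\pi_T(h)\}^2\le C\varepsilon_N,\qquad \operatorname{var}(\widehat Z_T/Z_T)\le\exp(CT\varepsilon_N)-1,$$

where

$$\varepsilon_N=e(\lambda)/N+N\exp\{-cN/D(\lambda)\}.$$

If also (C3) holds and $\{g_t\}$ is relatively compact in $L_2(\nu)$, then $\lambda=N^{-1/2}$ gives $\varepsilon_N=o(1/N)$.

*Remark 2.* The compactness condition holds, for instance, in a time-homogeneous model whose observations take finitely many values. Under the conditions of the last statement, the filtering MSE is $o(1/N)$ uniformly in time. Moreover, some sequence $N=o(T)$ makes the relative variance of $\widehat Z_T$ tend to zero.

## 4. NECESSITY OF COMPLETENESS

When (C3) fails, one might still hope to beat the Monte Carlo rate by adaptive mixture proportions, look-ahead, or a nonlinear estimator. We show that this is impossible in general when the baseline measure is unknown, as in Kong et al. (2003). Micaletto (2026) used a related perturbation of the baseline measure to obtain lower bounds for finitely many distributions.

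A *procedure with budget $n$* keeps a list of states, initially $x_0$. At each of $n$ steps it selects a listed state $x$, draws from the transition at $x$, and lists the result. It sees the listed states and all values of $m$ and $g_t$ on them. Its selections and final estimate may be arbitrary randomized functions of what it has seen. Quasi-Monte Carlo methods lie outside this class, because they place points using knowledge of $\nu$.

Fix a model satisfying (C4). An *$n$-neighbor* is a model $(\nu',m',g_t')$ on $\mathcal X\cup\{*\}$, started at $x_0$, such that:

- (C4) holds with $2\kappa$ in place of $\kappa$;
- $\nu/4\le\nu'\le2\nu$ on $\mathcal X$, and $\nu'\{*\}\le1/n$;
- on $\mathcal X$, we have $g_t'=g_t$, and $m_x'=m_x$ for $\rho$-almost every $x$.

A neighbor thus has the same density functions, a different baseline, and possibly one rare extra state. Let $\mathcal R_n$ be the minimax MSE for the likelihood at time $T$, over procedures with budget $n$ and over $n$-neighbors.

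Let $s_T=\sum_{t=1}^TZ_{t-1}H_t\eta_t/Z_T$, with $h=1$ in (2). This is the sum of the marginal smoothing densities. Put $\sigma_T=\inf_b\|s_T-m_{b\rho}\|_\nu$.

**Theorem 3.** Under (C4),

$$\frac{Z_T^2\sigma_T^2}{32\kappa}\le\liminf_{n\to\infty}n\mathcal R_n\le\limsup_{n\to\infty}n\mathcal R_n<\infty.$$

If (C3) holds, the filter of Section 3, with $p=N$, $\lambda=N^{-1/2}$, and $N=2\lfloor n/(4T)\rfloor$, has MSE $o(1/n)$ uniformly over the $n$-neighbors. For a given transition density satisfying (C4), $\mathcal R_n=o(1/n)$ holds for every $T$ and all likelihoods satisfying (C4) if and only if the transition family is complete.

## 5. EXAMPLES

*Example 1 (Exponential families).* Let $\mathcal X=\mathbb R^d$ and $m(x,y)\propto\exp\{a(x)^{\top}y\}$ with respect to $\nu$. Suppose that the law of $a(X_1)$ dominates Lebesgue measure on some nonempty open set.

If $z$ satisfies the hypotheses of (C3), the Laplace transform of $z\nu$ converges absolutely and vanishes almost everywhere on that set. By convexity of its domain and continuity, it vanishes on the whole set. Hence $z=0$, and (C3) holds.

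This covers $X_t=a(X_{t-1})+\xi_t$ with nondegenerate Gaussian noise, for any Borel map $a$ that is a diffeomorphism near one point. Theorem 1(c) then applies in every dimension to all positive bounded measurable likelihoods.

The next two examples give explicit rates by means of the following bounds.

**Proposition 2.** Assume (C4). Let $\mathcal X$ be a compact metrizable abelian group with Haar probability $\nu$, and let $m(x,y)=\omega\{y-a(x)\}$. Suppose that $\omega$ is continuous and symmetric with absolutely summable Fourier coefficients $\widehat\omega_k$, and that $\nu\circ a^{-1}\ge c_0\nu$ for some $c_0>0$. Then, for every finite nonempty set $\Lambda$ of characters,

$$D(\lambda)\le C\Big\{|\Lambda|+\frac1\lambda\Big(\sum_{k\notin\Lambda}|\widehat\omega_k|\Big)^2\Big\},\qquad K_\lambda(F)\le C\sum_k|\widehat F_k|^2\min\Big(1,\frac{\lambda}{\widehat\omega_k^2}\Big),\tag{5}$$

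where $C$ depends only on $\kappa$ and $c_0$.

*Example 2 (Nonlinear dynamics on the torus).* Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and let $\omega$ be the wrapped normal density with $\widehat\omega_k=\exp(-v|k|^2)$, $v>0$. For an integer $r\ge1$, let the drift $a$ be a surjective $C^r$ map. Let $h$ and the $g_t$ be bounded in $C^r$.

*Example 3 (Infinitely many binary chains).* Let $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform product measure, and let

$$m(x,y)=\prod_{j\ge1}(1+2^{-j}x_jy_j).$$

The characters are indexed by finite sets $J$. Put $[J]=\sum_{j\in J}j$ and $\|F\|_{(s)}=\sum_J2^{s[J]}|\widehat F_J|$. Let $h$ and the $g_t$ be bounded in this norm for some $s\in(0,1)$. The norm is submultiplicative. The condition therefore covers Gaussian likelihoods for a bounded sequence of observations of $\sum_jc_jx_j$, when $c_j$ decays geometrically.

**Theorem 4.** Assume (C4), let $|h|\le1$, and take $p=N\ge4$. Then $\varepsilon_N$ in Theorem 2 satisfies the following bounds, with $C$ independent of $N$ and $T$.

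(a) In Example 2, with $\lambda=\exp\{-3v(N/\log^2N)^{2/d}\}$,
$$\varepsilon_N\le CN^{-1-2r/d}(\log N)^{4r/d}.$$

(b) In Example 3, with $\lambda=2^{-(\log N)^2/9}$,
$$\varepsilon_N\le C\,2^{-s(\log N)^2/9}.$$

*Remark 3.* The tuning in (a) does not involve $r$, and the exponent cannot be improved. Any randomized method that uses $N$ function values has MSE at least $cN^{-1-2r/d}$ for the integral of some $f$ in the unit ball of $C^r$ (Bakhvalov 1959; Novak 1988). Taking $g_1=1+c'f/\eta_1$ with $c'$ small gives $Z_1=1+c'\nu(f)$, so the same lower bound applies to $Z_1$.

*Remark 4.* For these small values of $\lambda$, comment (ii) of Section 3.1 does not apply. The Appendix shows that the supremum in the weight rule may be replaced by an explicit bound, keeping the cost at $O(N^3)$ per step. This count assumes exact arithmetic and unit cost for evaluating the model's functions. In Example 3, and in Example 2 when its conditions hold for every $r$, we thus obtain a nonnegative unbiased estimator of $Z_T$ with bounded relative variance in $O(T^{1+\delta})$ operations, for every $\delta>0$.

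## 6. SUMMARY

The transition densities of a hidden Markov model provide an unlimited supply of control variates. When they form a complete family and the likelihoods are positive and bounded, they remove the entire first-order variance of a particle filter. Nonnegativity and exact unbiasedness are preserved. For strongly mixing models, completeness is exactly the condition under which a procedure that does not know the baseline measure can beat the Monte Carlo rate for all likelihoods.

The results have three limits. Under completeness alone we prove no rate beyond $o(1/N)$, and the gain is per draw and per likelihood evaluation. A gain in total operations is proved only under the smoothness conditions of Section 5, where small $\lambda$ calls for high precision. Finally, the time-uniform bound and the converse rely on (C4).

## APPENDIX. PROOF OF RESULTS

We use three published inequalities.

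(F1) (Tropp 2015, Theorem 5.1.1.) The average of $k$ independent positive semidefinite $p\times p$ matrices, each with mean the identity and norm at most $D$, has an eigenvalue below $1/2$ with probability at most $pe^{-k/(8D)}$.

(F2) (Tropp 2015, Theorem 7.7.1.) Let $W_j$ be independent centered symmetric matrices with eigenvalues at most $1$, and let $V\succeq\sum_jEW_j^2$. For $u\ge\|V\|^{1/2}+1/3$,
$$P\Big\{\lambda_{\max}\Big(\sum_jW_j\Big)\ge u\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+u/3}\Big).$$

(F3) (Freedman 1975.) Consider independent centered variables bounded by $B$ in absolute value, with total variance at most $V$. Some partial sum has absolute value at least $u$ with probability at most $2\exp\{-(u^2/2)/(V+Bu/3)\}$.

**Proof of Proposition 1.** The stopped sum has absolute value at most $1/2$. Given the half containing $i$, it has mean zero by optional stopping. This proves the range of the weights and unbiasedness. The error is always at most $2.5\|F\|_\infty$, so (1) is trivial for $N<32D$. Assume $N\ge32D$.

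Let $\mathcal E_I$ be the event $\widehat S_I+\lambda\succeq(S+\lambda)/2$. Applying (F1) to $(S+\lambda)^{-1/2}(\boldsymbol\phi\boldsymbol\phi^{\top}+\lambda)(S+\lambda)^{-1/2}$ gives $P(\mathcal E_I^c)\le pe^{-N/(16D)}$.

Write $\ell_i=\boldsymbol c_i^{\top}(\boldsymbol\phi-\bar{\boldsymbol\phi})$. On $\mathcal E_I$, for $i\in I$,

$$\boldsymbol c_i^{\top}(S+\lambda)\boldsymbol c_i\le\frac8{N^2}\boldsymbol\phi(Y_i)^{\top}(\widehat S_I+\lambda)^{-1}\boldsymbol\phi(Y_i)\le\frac{16D}{N^2}.\tag{A.1}$$

By Cauchy–Schwarz, $|\boldsymbol c_i^{\top}\boldsymbol\phi|\le4D/N$, so $|\ell_i|\le8D/N\le1/4$. The conditional variance of $\sum_{j\notin I}\ell_i(Y_j)$ is at most $8D/N$. By (F3), a partial sum reaches $1/4$ in absolute value with probability at most $2e^{-N/(280D)}$.

Let $\mathcal E$ be the event that $\mathcal E_I$ holds for both halves and no partial sum reaches this level. Then $P(\mathcal E^c)\le2(p+N)e^{-N/(280D)}$, which accounts for the second term of (1).

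Let $\boldsymbol c$ attain the minimum in (1), and put $R=F-\boldsymbol c^{\top}\boldsymbol\phi$. The normal equations give $q(R\boldsymbol\phi)=\lambda\boldsymbol c$. The ridge coefficient fitted on $I$ satisfies

$$\hat{\boldsymbol c}_I-\boldsymbol c=(\widehat S_I+\lambda)^{-1}\boldsymbol\xi_I,\qquad \boldsymbol\xi_I=\frac2N\sum_{i\in I}\{R(Y_i)\boldsymbol\phi(Y_i)-\lambda\boldsymbol c\}.$$

The summands are centered, so $E\,\boldsymbol\xi_I^{\top}(S+\lambda)^{-1}\boldsymbol\xi_I\le2Dq(R^2)/N$. Using the definition of $\mathcal E_I$ twice,

$$E[1_{\mathcal E_I}(\hat{\boldsymbol c}_I-\boldsymbol c)^{\top}S(\hat{\boldsymbol c}_I-\boldsymbol c)]\le8Dq(R^2)/N.$$

On $\mathcal E$, the estimation error equals

$$\frac1N\sum_i\{R(Y_i)-q(R)\}-\sum_I\frac1N\sum_{j\notin I}(\hat{\boldsymbol c}_I-\boldsymbol c)^{\top}\{\boldsymbol\phi(Y_j)-\bar{\boldsymbol\phi}\}.$$

The first term has second moment at most $q(R^2)/N$. By independence of the halves, the term for $I$, multiplied by $1_{\mathcal E_I}$, has second moment at most $4Dq(R^2)/N^2$. Minkowski's inequality gives the first term of (1). □

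Below, $\mathcal F_t$ is generated by the first $t$ steps, and $\Delta_t(f)=\mu_t(f)-\widehat\eta_t(f)$. Given $\mathcal F_{t-1}$ and the pilot, $\Delta_t(f)$ is the error in Proposition 1 for $F=f\widehat\eta_t/q$, which satisfies $|F|\le2\|f\|_\infty$.

**Proof of Theorem 1.** Put $\Gamma_0=\eta_1(H_1)=Z_T\pi_T(h)$ and $\Gamma_t=\widehat Z_{t-1}\mu_t(H_t)$. By (2), $\Gamma_{t-1}=\widehat Z_{t-1}\widehat\eta_t(H_t)$. Therefore

$$\Gamma_t-\Gamma_{t-1}=\widehat Z_{t-1}\Delta_t(H_t),\qquad \Gamma_T=\widehat Z_T\widehat\pi_T(h).$$

Proposition 1 shows that $\Gamma_t$ is a martingale. This proves (a) and gives

$$\operatorname{var}\Gamma_T=\sum_{t=1}^TE[\widehat Z_{t-1}^2\Delta_t(H_t)^2].\tag{A.2}$$

Also $\widehat Z_t\le\prod_{l\le t}3\|g_l\|_\infty$.

For (b), take $D=1+4p/\lambda$, so that $D\log N/N\to0$. For bounded $b$, put $\widehat m_b=p^{-1}\sum_jb(U_j)m_{U_j}$. Substituting $c_j=b(U_j)/\sqrt p$ in (1) gives

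$$N\,E[\Delta_t(H_t)^2\mid\mathcal F_{t-1},U_1,\ldots,U_p]\le\{1+o(1)\}\int\frac{(H_t\widehat\eta_t-\widehat m_b)^2}{q}\,d\nu+o(1),\tag{A.3}$$

where the $o(1)$ terms are nonrandom. The case $b=0$ shows that (A.2) is $O(1/N)$.

Splitting according to whether $\widehat Z_T\ge Z_T/2$, and using Chebyshev's inequality,

$$E\{\widehat\pi_T(h)-\pi_T(h)\}^2\le\frac{4\operatorname{var}[\widehat Z_T\widehat\pi_T\{h-\pi_T(h)\}]+16\|h\|_\infty^2\operatorname{var}\widehat Z_T}{Z_T^2}.\tag{A.4}$$

Hence $\widehat Z_t$ and $\widehat\pi_t(\psi)$ are consistent for every $t$ and every bounded $\psi$.

Apply this at time $t-1$ to $\psi=\min\{m(\cdot,y),k\}$ and let $k\to\infty$. For almost every $y$, it follows that $\{\eta_t(y)-\widehat\eta_t(y)\}_+\to0$ in probability. Dominated convergence gives

$$E\int|\widehat\eta_t-\eta_t|\,d\nu=2E\int(\eta_t-\widehat\eta_t)_+\,d\nu\to0.$$

Similarly, $E|\widehat m_b(y)-m_{b\rho}(y)|\to0$ by the law of large numbers, and this quantity is dominated by $2\|b\|_\infty m_\rho(y)$. Thus $\widehat m_b\to m_{b\rho}$ and $q\to q_t^*$ in $L_1(\nu)$, in probability.

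The function $(u,u')\mapsto u^2/u'$ is Lipschitz on the cone $|u|\le Bu'$. Take $B=2\|H_t\|_\infty+2\|b\|_\infty$. The integral in (A.3) is then at most $B^2$, and it converges in probability to the integral in (3). Bounded convergence in (A.2), followed by an infimum over $b$ for each $t$, proves (b).

For (c), suppose $z\in L_2(q_t^*)$ is orthogonal to every $m_{b\rho}/q_t^*$. Then $m_\rho(z^2)<\infty$ and $\int b\,Mz\,d\rho=0$ for all bounded $b$, so $z=0$ by (C3). These functions are therefore dense in $L_2(q_t^*)$. Since $H_t\eta_t/q_t^*$ is bounded, the right side of (3) is zero for every $h$. Now apply (A.4). □

In Lemma 1 and the proof of Theorem 2, $C$ depends only on $\kappa$. Put $D'=2\kappa^3D(\lambda)$ and $\delta_N=Ne^{-N/(280D')}$. This fixes $c=1/(560\kappa^3)$.

**Lemma 1.** Under (C4) with $p=N$, every bounded $f$ satisfies

$$E[\Delta_t(f)^2\mid\mathcal F_{t-1}]\le\frac CN\int K_\lambda(fm_x)\,\widehat\pi_{t-1}(dx)+C\|f\|_\infty^2\delta_N.$$

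*Proof.* Since $|\Delta_t(f)|\le5\|f\|_\infty$, we may assume $N\ge280D'$. For $\boldsymbol c\in\mathbb R^N$, put $\beta=N^{-1/2}\sum_jc_j\delta_{U_j}$. Then $\boldsymbol c^{\top}\boldsymbol\phi=m_\beta/q$ and $\|\beta\|\le|\boldsymbol c|$. As $1/\kappa\le q\le\kappa$, the first inequality in (4) gives

$$(\boldsymbol c^{\top}\boldsymbol\phi)^2\le\kappa^3D(\lambda)\,\boldsymbol c^{\top}(S+\lambda)\boldsymbol c.$$

Thus Proposition 1 applies with $D'$, whatever the pilot.

On $L_2(\nu)$, define

$$\Sigma=\int m_x\otimes m_x\,\rho(dx),\qquad \widehat\Sigma=\frac1N\sum_jm_{U_j}\otimes m_{U_j}.$$

Every bounded operator $A$ satisfies the ridge identity

$$\inf_b\{\|F-Ab\|^2+\lambda\|b\|^2\}=\lambda\langle F,(AA^*+\lambda)^{-1}F\rangle.$$

Hence $K_\lambda(F)=\lambda\langle F,(\Sigma+\lambda)^{-1}F\rangle$ is a convex quadratic form. Likewise, the minimum in (1) is at most $\kappa\lambda\langle f\widehat\eta_t,(\widehat\Sigma+\lambda)^{-1}f\widehat\eta_t\rangle$. On the event

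$$\widehat\Sigma+\lambda\succeq(\Sigma+\lambda)/2,\tag{A.5}$$

this is at most $2\kappa K_\lambda(f\widehat\eta_t)$, which by convexity is at most $2\kappa\int K_\lambda(fm_x)\widehat\pi_{t-1}(dx)$. Off this event, the minimum is at most $4\|f\|_\infty^2$. It remains to show that (A.5) fails with probability at most $\delta_N$.

Put $\zeta_j=(\Sigma+\lambda)^{-1/2}m_{U_j}$. The second inequality in (4), with $\beta=z\nu$, gives

$$\|\zeta_j\|_\nu^2=\sup_{z\ne0}\frac{\{Mz(U_j)\}^2}{\|Mz\|_\rho^2+\lambda\|z\|_\nu^2}\le\kappa D(\lambda)\le D'.$$

The operator $G=E(\zeta_j\otimes\zeta_j)$ has norm at most $1$ and trace at most $D'$.

Let $\Pi$ be an orthogonal projection of finite rank, and let $z_0$ be a unit vector in its range. Apply (F2) with $u=N/2$ and

$$W_j=\Pi(G-\zeta_j\otimes\zeta_j)\Pi,\qquad V=ND'(\Pi G\Pi+z_0\otimes z_0).$$

Here $ND'\le\|V\|\le2ND'$ and $\operatorname{tr}V/\|V\|\le2D'$. The resulting probability is at most $8D'e^{-N/(18D')}\le\delta_N$. The space $L_2(\nu)$ is separable, so we may let $\Pi$ increase to the identity. Thus $G-N^{-1}\sum_j\zeta_j\otimes\zeta_j\preceq1/2$ with probability at least $1-\delta_N$, and this is (A.5). □

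**Proof of Theorem 2.** We combine Lemma 1 with the telescoping argument of Del Moral and Guionnet (2001). Under (C4), $1/(2\kappa^2)\le\mu_t(1)\le3$. Each normalized particle weight is at most $C/N$, and each particle has conditional density at most $\kappa$. Therefore

$$E[\widehat\pi_t(\psi)\mid\mathcal F_{t-1}]\le C\rho(\psi)\quad(\psi\ge0),\qquad \widehat\pi_0\le2\rho.\tag{A.6}$$

Define $H_t$ by (2) with $h-\pi_T(h)$ in place of $h$, and define $A_t$ by (2) with $1$ in place of $h$. Then $\sup A_t\le\kappa^4\inf A_t$. The function $H_t/A_t$ is obtained from $H_{t+1}/A_{t+1}$ by the Markov kernel with density

$$\frac{m(x,y)A_{t+1}(y)}{MA_{t+1}(x)}\ge\kappa^{-2}\frac{A_{t+1}(y)}{\nu(A_{t+1})}.$$

This kernel contracts oscillations by $\theta=1-\kappa^{-2}$. Since $\eta_t(H_t)=0$, we obtain $|H_t/A_t|\le2\theta^{T-t}$.

Put $\widetilde A_t=A_t/\sup A_t$ and $\widetilde H_t=H_t/\sup A_t$. For $t<T$, both have the form $g_tM\psi$, with $|\psi|\le C$ and $|\psi|\le C\theta^{T-t}$, respectively. For $t=T$, both are linear combinations of $g_Th$ and $g_TM1$ with bounded coefficients. Lemma 1 and (A.6) give

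$$E\Delta_t(\widetilde A_t)^2\le C\varepsilon_N,\qquad E\Delta_t(\widetilde H_t)^2\le C\theta^{2(T-t)}\varepsilon_N.$$

Let $R_t=\mu_t(H_t)/\mu_t(A_t)$ and $R_0=0$. Then $R_T=\widehat\pi_T(h)-\pi_T(h)$ and $R_{t-1}=\widehat\eta_t(H_t)/\widehat\eta_t(A_t)$. In particular $|R_{t-1}|\le2\theta^{T-t}$, and

$$R_t-R_{t-1}=\frac{\Delta_t(\widetilde H_t)-R_{t-1}\Delta_t(\widetilde A_t)}{\mu_t(\widetilde A_t)}.$$

The denominator is at least $1/C$. Summing the $L_2$ norms over $t$ proves the first bound.

For the second bound, use the martingale $\Gamma_t$ with $h=1$. It satisfies

$$\Gamma_t=\Gamma_{t-1}\{1+\Delta_t(\widetilde A_t)/\widehat\eta_t(\widetilde A_t)\},\qquad 0\le\Gamma_t\le C\Gamma_{t-1}.$$

Put $k_t(x)=K_\lambda(\widetilde A_tm_x)$, so that $\rho(k_t)\le Ce(\lambda)$. By Lemma 1,

$$E\Gamma_t^2\le(1+C\delta_N)E\Gamma_{t-1}^2+CN^{-1}E[\Gamma_{t-1}^2\widehat\pi_{t-1}(k_t)].$$

For $t\ge2$, use $\Gamma_{t-1}\le C\Gamma_{t-2}$, then (A.6), and then $E\Gamma_{t-2}^2\le E\Gamma_{t-1}^2$. The last expectation is at most $Ce(\lambda)E\Gamma_{t-1}^2$. For $t=1$, the same bound follows from $\widehat\pi_0\le2\rho$. Thus $E\Gamma_t^2\le(1+C\varepsilon_N)E\Gamma_{t-1}^2$, which proves the second bound.

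Finally, under (C3) the functions $m_{b\rho}$ are dense in $L_2(\nu)$. Hence $K_\lambda(F)$ decreases to zero as $\lambda\downarrow0$, uniformly on compact sets by Dini's theorem. The operator $M$ is Hilbert–Schmidt. For each $x$, the functions $g_tfm_x$ in the definition of $e(\lambda)$ are therefore products of uniformly bounded, relatively compact families, and they form a relatively compact set. Since $K_\lambda(F)\le\|F\|_\nu^2$, dominated convergence in $x$ gives $e(\lambda)\to0$. For $\lambda=N^{-1/2}$ we have $D(\lambda)\le\kappa^2\sqrt N$, so $\varepsilon_N=o(1/N)$. □

**Proof of Theorem 3.** *Lower bound.* Suppose $\sigma_T>0$. Let $z$ be the normalized residual of $s_T$ after projection on the closure of $\{m_{b\rho}\}$ in $L_2(\nu)$. Then $\|z\|_\nu=1$, $\nu(s_Tz)=\sigma_T$, and $Mz=0$ outside a $\rho$-null set $\mathcal X_0$. Note that $x_0\notin\mathcal X_0$. Put

$$z_n=z1\{|z|\le\sqrt n\},\qquad \epsilon=(4\kappa n)^{-1/2},\qquad \tau=1/(10n).$$

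Then $|\epsilon z_n|\le1/2$. Uniformly over $x\notin\mathcal X_0$,

$$\epsilon|Mz_n(x)|\le\epsilon\kappa n^{-1/2}\int_{|z|>\sqrt n}z^2\,d\nu=o(1/n).\tag{A.7}$$

Define

$$\nu'=(1-\tau)(1+\epsilon z_n)\nu+\tau\delta_*,\qquad g_t'(*)=1.$$

For $x\notin\mathcal X_0$, extend $m_x$ by setting

$$m'(x,*)=1-(1-\tau)\epsilon Mz_n(x)/\tau.$$

For $x\in\mathcal X_0\cup\{*\}$, put $m_x'=m_{x_0}'$. Each $m_x'$ integrates to one under $\nu'$. By (A.7), this model is an $n$-neighbor for large $n$. The original model is also an $n$-neighbor, with mass zero at $*$.

The likelihood is the integral of the bounded function $\prod_tm(x_{t-1},x_t)g_t(x_t)$ against the $T$-fold product of the baseline. Paths through $*$ contribute $O(1/n)$. Expanding the product measure gives

$$Z_T'-Z_T=\epsilon Z_T\nu(s_Tz_n)+O(1/n)=\epsilon Z_T\{\sigma_T+o(1)\}.$$

Under the original model, listed states avoid $\mathcal X_0\cup\{*\}$ almost surely. On such states the two models report the same function values. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, the Kullback–Leibler divergence for one draw from $x\notin\mathcal X_0$ is

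$$-\log(1-\tau)-m_x\{\log(1+\epsilon z_n)\}\le2\tau+o(1/n)+\kappa\epsilon^2.$$

By the chain rule, the divergence for any procedure is at most $0.45+o(1)$. By Pinsker's inequality, the total variation distance between the two laws of the data is eventually at most $1/2$.

Every real $u$ satisfies $(u-Z_T)^2+(u-Z_T')^2\ge(Z_T'-Z_T)^2/2$. Integrating against the minimum of the two laws shows that one of the two MSEs is at least $(Z_T'-Z_T)^2/8$. This is the lower bound.

*Upper bound.* With the stated tuning, the filter uses at most $2NT\le n$ draws. In any neighbor, $|\boldsymbol\phi|^2\le(2\kappa)^4$. By comment (ii) of Section 3.1, the supremum in the weight rule is then unnecessary for large $n$, so the filter is a procedure with budget $n$.

Take $h=1$, and set $g_t=g_T$ for $t>T$. Let primes denote quantities in a neighbor. On $\mathcal X$ we have $\rho/4\le\rho'\le2\rho$, and $\rho'\{*\}\le\kappa/n$.

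Given $b$, put $b'=b\,d\rho/d\rho'$ on $\mathcal X$ and $b'(*)=0$. Then $m'_{b'\rho'}=m_{b\rho}$ on $\mathcal X$, and its absolute value at $*$ is at most $2\kappa\|b\|_\rho$. Also $\|b'\|_{\rho'}^2\le4\|b\|_\rho^2$. Since $\lambda\ge1/n$, it follows that

$$K_\lambda'(F)\le CK_\lambda(F|_{\mathcal X})+C\|F\|_\infty^2/n.$$

For $|\psi|\le1$, we have $M'\psi=M(\psi\,d\nu'/d\nu)+O(1/n)$ almost everywhere on $\mathcal X$. Together with $K_\lambda(F_1+F_2)\le2K_\lambda(F_1)+2\|F_2\|_\nu^2$, this gives

$$e'(\lambda)\le C\{e(\lambda)+1/n\}$$

uniformly over neighbors. Also $D(\lambda)\le4\kappa^2\sqrt N$ in every neighbor.

The quantity $e(\lambda)$ is bounded, and under (C3) it tends to zero, as shown in the proof of Theorem 2. Theorems 1(a) and 2 now give a uniform MSE of $O(1/n)$, and of $o(1/n)$ under (C3).

*Equivalence.* If (C3) fails, there is a nonzero $z\in L_2(\nu)$ with $Mz=0$ $\rho$-almost everywhere. In particular $\eta_1(z)=0$. Take $T=1$ and $g_1=1+1\{z>0\}$. Then $\nu(s_1z)=\eta_1(z_+)/Z_1>0$, while $z$ is orthogonal to every $m_{b\rho}$. Hence $\sigma_1>0$, and the lower bound applies. □

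**Proof of Proposition 2.** For any finite signed measure $\beta$,

$$\sup|\omega*\beta|\le\sum_{k\in\Lambda}|\widehat\omega_k\widehat\beta_k|+\|\beta\|\sum_{k\notin\Lambda}|\widehat\omega_k|.\tag{A.8}$$

The first sum is at most $|\Lambda|^{1/2}\|\omega*\beta\|_\nu$. Now $m_\beta=\omega*(\beta\circ a^{-1})$ and $m^\beta=(\omega*\beta)\circ a$. Also $\rho\circ a^{-1}\ge c_0\nu/(2\kappa)$. These facts and Cauchy–Schwarz give both inequalities in (4) with the constant in (5).

For the second bound, let $B$ have Fourier coefficients $\widehat F_k/\widehat\omega_k$ when $\widehat\omega_k^2\ge\lambda$, and zero otherwise. Put

$$b=\{B\,d\nu/d(\rho\circ a^{-1})\}\circ a.$$

Then $m_{b\rho}=\omega*B$ and $\|b\|_\rho^2\le C\|B\|_\nu^2$. Parseval's identity completes the proof. □

**Proof of Theorem 4.** (a) A Lipschitz map increases volume by at most a constant factor. Since $a$ is surjective, this gives $\nu\circ a^{-1}\ge c_0\nu$.

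Put $L=(N/\log^2N)^{1/d}$ and $\Lambda=\{k:|k|\le2L\}$. Then

$$\sum_{k\notin\Lambda}\widehat\omega_k\le Ce^{-2vL^2}\le C\sqrt\lambda.$$

By (5), $D(\lambda)\le CN/\log^2N$. The second term of $\varepsilon_N$ therefore decays faster than every power of $N$.

The functions $M\psi=(\omega*\psi)\circ a$, $|\psi|\le1$, are bounded in $C^r$. So are all the functions $F=g_tfm_x$ in the definition of $e(\lambda)$. By (5),

$$K_\lambda(F)\le Ce^{-vL^2}\|F\|_\nu^2+C\sum_{|k|>L}|\widehat F_k|^2\le CL^{-2r}.$$

This proves (a).

(b) Here $a$ is the identity and $\widehat\omega_J=2^{-[J]}$. For $\gamma>0$,

$$\sum_J2^{-\gamma[J]}=\prod_j(1+2^{-\gamma j})\le\exp\{1/(\gamma\log2)\}.\tag{A.9}$$

Put $L=(\log N)^2/9$ and $\Lambda=\{J:[J]\le L\}$. Taking $\gamma=L^{-1/2}$ in (A.9) gives $|\Lambda|\le e^{2.2\sqrt L}\le N^{3/4}$. Taking $\gamma=1/2$ gives $\sum_{J\notin\Lambda}\widehat\omega_J\le C2^{-L/2}=C\sqrt\lambda$. Thus $D(\lambda)\le CN^{3/4}$.

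Taking $\gamma=1-s$ shows that the functions $m_x$ and $M\psi$, $|\psi|\le1$, are bounded in $\|\cdot\|_{(s)}$. This norm is submultiplicative because $[J\triangle J']\le[J]+[J']$. Since $\min(1,u)\le u^s$, (5) yields

$$K_\lambda(g_tfm_x)\le C\lambda^s\|g_tfm_x\|_{(s)}^2\le C\lambda^s.$$

This proves (b). □

**Justification of Remark 4.** Write $\ell_i=m_\beta/q-\nu(m_\beta)$, where $\beta$ is supported on the pilot states. Then $|\ell_i|$ is at most $2\kappa$ times the right side of (A.8) for $\beta\circ a^{-1}$. Use this bound in place of the supremum in the weight rule.

The bound is valid, so unbiasedness and the range of the weights are unchanged. On $\mathcal E_I$, (A.1) and Cauchy–Schwarz show that it is at most $C\overline D/N$, where $\overline D$ is the bound for $D(\lambda)$ in (5). This tends to zero in both examples, so the variance proof is unchanged for large $N$. Since $|\Lambda|=O(N)$, all $N$ bounds can be computed in $O(N^3)$ operations. □
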